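\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}

\begin{document}

\title{Which exponential families are limits of\\ the structural gradient model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The structural gradient model is a substitute for exponential families that needs no normalizing constant. We study the limits, in Le Cam's sense, of its linear submodels that pass through the uniform density and have bounded Fisher information there. The dimension of the sample space and the frequencies are unrestricted. We show that a hierarchical log-linear model is such a limit if and only if it is decomposable. An exponential family whose sufficient statistic has compact connected support is never such a limit. The one-parameter exponential families that are limits form four explicit classes. These results give an obstruction, independent of the dimension, to uniformly small Efron curvature.
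\end{abstract}

\section{Introduction}

Exponential families have concave log-likelihoods and finite-dimensional sufficient statistics, but their normalizing constants are often intractable. The structural gradient model (SGM) of \cite{sei2011} keeps the concavity and avoids the constant. Its density is the Hessian determinant of a convex potential on a hypercube, and the potential is affine in the parameter.

\cite{sei2010} asked whether SGM is close to an exponential family. His partial answer was that, at the uniform density, the curvature of \cite{efron1975} is positive for SGM but no larger than for a mixture model with the same scores. This leaves open how close SGM can come. Since the frequencies and the dimension of the hypercube can be chosen freely, one might hope to imitate any exponential family.

In this paper we call an exponential family {\em attainable} if an open piece of it is a limit of linear submodels of SGM. The submodels must pass through the uniform density and have bounded Fisher information there. The limit may be parameterized in any way. We prove three theorems.
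\begin{itemize}
\item A hierarchical log-linear model is attainable if and only if it is decomposable. In particular, a discrete graphical model is attainable if and only if its graph is chordal.
\item No exponential family whose sufficient statistic has compact connected support is attainable. This covers the families on the hypercube with continuous statistics, which SGM was designed to replace.
\item A one-parameter family is attainable if and only if it belongs to one of four classes. They are generated by P\'olya frequency functions, certain Brownian passage times, binomial laws, and the total sizes of certain branching processes.
\end{itemize}
For an excluded family, we deduce that submodels with the same limiting score distribution and uniformly bounded information cannot have uniformly vanishing Efron curvature.

The closest earlier results are examples in \cite{sei2011}, where SGM expresses independence exactly and conditional independence approximately. Among discrete graphical models, the decomposable ones are also those with a rational maximum likelihood estimator (\cite{geiger2006}; see also \cite{duarte2021}). That characterization does not apply directly here, because nothing is assumed about the estimator. Our reduction to a face of the model parallels the one used for rational estimators by \cite{coons2021}.

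The proofs use two properties of SGM that survive when the dimension grows. The likelihood has only real zeros on each line through the origin. It also satisfies Morse inequalities at {\em infeasible} parameter values, where the potential is not convex. Integrals of the Hessian determinant over the points of a given index were studied by \cite{sverak1992}, and their alternating sums have a complex analogue in \cite{demailly1985}. \cite{guerra2026} applies Morse theory to integral inequalities for Hessians. We add a truncation that makes such inequalities stable in unbounded dimension.

Section~\ref{sec:exp} fixes notation, and Section~\ref{sec:sgm} defines attainability. The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:discussion}. Section~\ref{sec:proofs} contains the proofs.

\section{Exponential families and Efron's curvature}\label{sec:exp}

Let $\nu$ be a probability measure on $\R^d$, $d\geq1$, that is not concentrated on a hyperplane. Let $S$ be its support and $T$ a random vector with law $\nu$. Assume that $Z(\eta)=\E e^{\eta^\top T}$ is finite near $0$, and let $\mathcal N$ be the interior of $\{Z<\infty\}$. The {\em exponential family generated by $\nu$} is
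\[
 P_\eta(\mathrm dt)=e^{\eta^\top t}\nu(\mathrm dt)/Z(\eta),\qquad \eta\in\mathcal N .
\]
Any member of the family can serve as $\nu$. A full exponential family on a general sample space is identified with the family of laws of its minimal sufficient statistic. We write $\nu_t$ for $\nu(\{t\})$.

Consider finitely many variables, each with a finite number (at least two) of levels. Let $\cC$ be a collection of sets of variables that contains all singletons and is closed under taking subsets. The {\em hierarchical model} of $\cC$ consists of the positive distributions of the form $\exp\sum_{C\in\cC}\lambda_C(x_C)$. It is {\em decomposable} if the maximal sets of $\cC$ have an order $C_1,\dots,C_m$ in which, for $i>1$, the set $C_i\cap(C_1\cup\dots\cup C_{i-1})$ lies in a single earlier $C_j$. Equivalently, the graph formed by the two-element sets of $\cC$ is chordal and all its cliques belong to $\cC$ (\cite{lauritzen1996}).

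We write $D$ for the gradient, $D^2$ for the Hessian and $\partial_v$ for a directional derivative. For a smooth model with log-likelihood $\ell$ and Fisher information $J(\theta)$, let $R(\theta)$ be the residual of $D^2\ell(\theta)$ after least-squares regression on $1$ and $D\ell(\theta)$. The {\em Efron curvature} is
\[
 \gamma^2(\theta)=\E_\theta\tr\bigl\{(J(\theta)^{-1}R(\theta))^2\bigr\}.
\]

\section{SGM and its limits}\label{sec:sgm}

A {\em cosine polynomial} on $\R^m$ is a finite linear combination of the functions $\prod_j\cos(\pi u_jx_j)$ with non-negative integers $u_j$.

\begin{definition}[gradient model]
Let $\Theta\subset\R^k$ be open and convex with $0\in\Theta$, and let $\phi_1,\dots,\phi_k$ be cosine polynomials. Put $H(\theta)=\sum_u\theta_uD^2\phi_u(x)$. If $I+H(\theta)$ is non-negative definite for all $x$ and all $\theta\in\Theta$, the family of densities
\[
 p(x|\theta)=\det(I+H(\theta)),\qquad x\in[0,1]^m,
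\]
is called a {\em gradient model on $\Theta$}.
\end{definition}

These are the linear submodels of SGM through the uniform density. Since $\Theta$ is open, $I+H(\theta)$ is in fact positive definite. When $x$ is uniform, the random polynomial $\theta\mapsto p(x|\theta)$ is the likelihood ratio process relative to $\theta=0$.

\begin{definition}[attainable family]\label{def:attain}
An exponential family is {\em attainable} if there are a member $\nu$, a set $\Theta\subset\R^k$, a continuous map $a:\Theta\to\mathcal N$, and gradient models $p_n$ on $\Theta$ such that:
\begin{itemize}
\item[(i)] $a(0)=0$, and $a(\Theta)$ has an interior point;
\item[(ii)] the Fisher information matrices $J_n(0)$ are bounded;
\item[(iii)] for uniform $x$, the finite-dimensional distributions of $p_n(x|\cdot)$ converge to those of $f_T$, where
\[
 f_t(\theta)=e^{a(\theta)^\top t}/Z(a(\theta)).
\]
\end{itemize}
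The number $k$ and the dimensions $m_n$ of the hypercubes are arbitrary.
\end{definition}

Condition (iii) is weak convergence of experiments (\cite{lecam1986}). It holds, for instance, if the densities converge in $L^1$ on a fixed hypercube to those of the exponential family.

\begin{example}
The product $\prod_{i=1}^n(1+\theta\sqrt{2/n}\cos\pi x_i)$ is a gradient model for small $|\theta|$. It converges to $\exp(\theta T-\theta^2/2)$ with $T$ standard normal. So the normal location family is attainable.
\end{example}

The {\em Laguerre--P\'olya class} $\LP$ consists of the entire functions
\begin{equation}\label{eq:LP}
 F(z)=e^{bz-\sigma^2z^2/2}\prod_j(1-c_jz)e^{c_jz},
 \qquad b,\sigma,c_j\in\R,\quad \sum_jc_j^2<\infty .
\end{equation}
These are exactly the locally uniform limits of real polynomials with only real zeros and $F(0)=1$ (\cite{levin1980}, Chapter VIII).

\begin{lemma}\label{lem:limit}
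Let $p_n$ be gradient models on $\Theta$ with $J_n(0)$ bounded. Along a subsequence, $p_n(x|\cdot)$ converges in law to a random entire function $f$, in the topology of locally uniform convergence on $\C^k$. Almost surely, $f$ is positive on $\Theta$ and $z\mapsto f(zv)$ belongs to $\LP$ for all $v\in\R^k$.

In the setting of Definition~\ref{def:attain}, the map $a$ is analytic, every $f_t$ with $t\in S$ extends to an entire function with these properties, and $f$ has the law of $f_T$.
\end{lemma}

\section{Main results}\label{sec:main}

Throughout, attainability is meant in the sense of Definition~\ref{def:attain}.

\begin{theorem}\label{thm:hier}
A hierarchical model is attainable if and only if it is decomposable. In that case $a(\Theta)$ can be taken to be the whole parameter space.
\end{theorem}

\begin{theorem}\label{thm:cont}
If $S$ is compact and connected, the family is not attainable.
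\end{theorem}

For $d=1$ the answer is complete. Let $V_1,V_2,\dots$ be standard exponential variables and $W$ a standard Brownian motion, all independent. We also need the probability generating functions
\begin{equation}\label{eq:pgf}
 \Phi(u)=e^{c(u-1)}\prod_j\frac{1-q_j}{1-q_ju},
 \qquad c\geq0,\quad 0\leq q_j<1,\quad\sum_jq_j<\infty .
\end{equation}

\begin{theorem}\label{thm:one}
A one-dimensional exponential family is attainable if and only if, after an affine change of the statistic, it contains the law of one of the following variables:
\begin{itemize}
\item[(a)] $\sigma W_1+\sum_jc_j(V_j-1)$, where $\sigma,c_j\in\R$ and $\sum_jc_j^2<\infty$;
\item[(b)] $\inf\{s:W_s+\mu s=X\}$, where $\mu>0$ and $X=c+\sum_jd_jV_j$ with $c,d_j\geq0$ and $\sum_jd_j<\infty$;
\item[(c)] a binomial variable;
\item[(d)] the total number of individuals, ancestors included, in a subcritical Galton--Watson process whose number of ancestors and offspring number have generating functions $\Phi_0$ and $\Phi$ of the form (\ref{eq:pgf}).
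\end{itemize}
\end{theorem}

Up to translation, the densities in (a) are the P\'olya frequency functions of \cite{schoenberg1951}. Passage times and total sizes also appear among the families with cubic variance function (\cite{letac1990}). Table~\ref{tab:examples} lists some consequences.

\begin{table}[htbp]
\caption{Attainability of some exponential families.}\label{tab:examples}
\begin{center}
\begin{tabular}{l|l}
Family & Attainable\\ \hline
discrete graphical model & iff the graph is chordal\\
Ising model (free fields and couplings) & iff the graph is a forest\\
no three-way interaction in a three-way table & no\\
$\exp(\eta\cos\pi x_1\cos\pi x_2)/Z(\eta)$ on $[0,1]^2$ & no\\
normal location, inverse Gaussian (fixed shape) & yes\\
Poisson, geometric, Borel--Tanner & yes\\
gamma with fixed shape $\alpha$ & iff $2\alpha$ is an integer
\end{tabular}
\end{center}
\end{table}

We now return to curvature.

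\begin{corollary}\label{cor:curv}
Let the law of $T$ generate a $d$-dimensional family that is not attainable. Let $p_n$ be gradient models on a common $\Theta\subset\R^d$, with arbitrary sample dimensions. Assume that $J_n(\theta)$ is non-singular and bounded uniformly in $n$ and $\theta$, and that the score at $0$ converges in law to $T-\E T$. Then
\[
 \liminf_{n\to\infty}\ \sup_{\theta\in\Theta}\gamma_n^2(\theta)>0 .
\]
\end{corollary}

\section{Discussion}\label{sec:discussion}

Among hierarchical models, the attainable ones are exactly those that already factor into freely varying conditional tables. This is a statement about linear submodels. It does not prevent SGM from approximating a single density, or from approximating a family by a curved submodel. Several problems remain open.

Our submodels pass through the uniform density. We do not know whether the theorems hold for arbitrary affine submodels. The truncation in Lemma~\ref{lem:morse} uses the translation invariance of the Laplacian, which is lost at other base points. We also do not know whether the bound on the information can be dropped.

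For $d\geq2$ the classification is incomplete. The Wishart family with two degrees of freedom, in its natural parameter, is a test case. Its likelihood has all the properties in Lemma~\ref{lem:limit}, but we have no construction of it in that parameter.

Finally, Corollary~\ref{cor:curv} is proved by compactness and gives no numerical bound.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:limit} and Morse inequalities}

Cosine polynomials are even and $2$-periodic in each variable. Hence a function of the eigenvalues of $H(\theta)$ has the same mean on $[0,1]^m$ as on the torus $(\R/2\mathbb Z)^m$.

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Write $f=p_n(x|\cdot)$. For complex $\lambda$ we have $|1+\lambda|\leq\exp(\mathrm{Re}\,\lambda+|\lambda|^2/2)$. The squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Therefore
\begin{equation}\label{eq:bound}
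 |f(\theta)|\leq\exp\Bigl(\|Df(0)\|\,\|\theta\|+\tfrac12\,|\tr D^2\log f(0)|\,\|\theta\|^2\Bigr),\qquad\theta\in\C^k,
\end{equation}
because $-\tr D^2\log f(0)=\sum_u\tr\{(D^2\phi_u)^2\}$. Both this sum and $\|Df(0)\|^2$ have mean $\tr J_n(0)$. Montel's theorem now gives tightness.

For real $v$, the polynomial $\det(I+zH(v))$ has only real zeros. If $v\in\Theta$, it has none in a neighbourhood of $[0,1]$ that is independent of $n$. So the limit has the stated properties, by Hurwitz's theorem, and it satisfies (\ref{eq:bound}).

Under (iii), the continuous processes $f|_\Theta$ and $f_T$ have the same law. Thus $f_t$ extends for almost every $t$. Taking $d+1$ affinely independent such $t$ shows that $a$ is analytic. The bound (\ref{eq:bound}) and Montel's theorem extend the conclusion to every $t\in S$.
\end{proof}

For any $\theta\in\R^k$, feasible or not, let $\iota(f,\theta)$ be the number of zeros of $z\mapsto f(z\theta)$ in $(0,1)$, counted with multiplicity. Put
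\[
 M_i(\theta)=\E\bigl[\,|f(\theta)|\,1_{\{\iota(f,\theta)=i\}}\bigr].
\]

\begin{lemma}\label{lem:morse}
Let $f$ be a limit as in Lemma~\ref{lem:limit}. If $\theta^\top Df(0)$ is almost surely bounded above by a constant, then all $M_i(\theta)$ are finite and
\begin{equation}\label{eq:morse}
 \sum_{i=0}^j(-1)^{j-i}M_i(\theta)\geq(-1)^j,\qquad j=0,1,\dots
\end{equation}
In particular, $M_0\geq1$ and $M_1\geq M_0-1$.
\end{lemma}

\begin{proof}
For a symmetric matrix $A$, let $\Lambda_i(A)=|\det(I+A)|$ if $I+A$ has exactly $i$ negative eigenvalues, and $\Lambda_i(A)=0$ otherwise. This function is continuous.

Let $\chi$ be smooth and periodic. For almost every $y$, the function $\|x\|^2/2+\chi(x)-y^\top x$ is a coercive Morse function on $\R^m$ with finitely many critical points. If $n_i(y)$ of them have index $i$, then $\sum_{i\leq j}(-1)^{j-i}n_i(y)\geq(-1)^j$ (\cite{milnor1963}, \S5). By the area formula for $x\mapsto x+D\chi(x)$ on the torus, the mean of $n_i(y)$ is $\E\Lambda_i(D^2\chi)$. Hence
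\begin{equation}\label{eq:morse-finite}
 \sum_{i\leq j}(-1)^{j-i}\,\E\Lambda_i(D^2\chi)\geq(-1)^j .
\end{equation}
By mollification this also holds for periodic $\chi\in C^{1,1}$.

Rare events may dominate these integrals, so we truncate before taking the limit. Let $\varphi_n=\sum_u\theta_u\phi_u$ in the $n$-th model, and put $s_n=\Delta\varphi_n$. A small positive multiple of $\theta$ is feasible. So $D^2\varphi_n\succeq-CI$ for some $C\geq1$ independent of $n$. Choose $K>0$ with $\theta^\top Df(0)\leq K-2$ almost surely. The variables $s_n$ are bounded in $L^2$ and converge in law to $\theta^\top Df(0)$. Therefore $\E(s_n-K+1)_+\to0$.

Let $\chi_n$ be the least periodic function with $\chi_n\geq\varphi_n$ and $\Delta\chi_n\leq K$. By the theory of the obstacle problem (\cite{friedman1982}, Chapter 1), $\chi_n\in C^{1,1}$ and $\Delta\chi_n=K$ on $U_n=\{\chi_n>\varphi_n\}$. Off $U_n$ we have $D^2\chi_n=D^2\varphi_n$ almost everywhere. Both Laplacians have mean zero, so $\E[(s_n-K)1_{U_n}]=0$. Thus
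\[
 \Pr(U_n)=\E[(s_n-K+1)1_{U_n}]\leq\E(s_n-K+1)_+\to0 .
\]
For every $h$, the function $\frac12\{\chi_n(x+h)+\chi_n(x-h)+C\|h\|^2\}$ satisfies both constraints, and so it is at least $\chi_n(x)$. This gives $D^2\chi_n\succeq-CI$. Together with $\Delta\chi_n\leq K$ and $1+\lambda\leq e^\lambda$, it yields
\[
 \Lambda_i(D^2\chi_n)\leq B_i:=C^ie^{K+iC}.
\]
This bound does not involve the dimension.

By Hurwitz's theorem, $|f(\theta)|1_{\{\iota(f,\theta)=i\}}$ is a continuous functional of the $\LP$ function $z\mapsto f(z\theta)$. At $p_n(x|\cdot)$ its value is $\Lambda_i(D^2\varphi_n)$, which equals $\Lambda_i(D^2\chi_n)$ off $U_n$. Bounded convergence gives $\E\Lambda_i(D^2\chi_n)\to M_i(\theta)\leq B_i$. Now apply (\ref{eq:morse-finite}) to $\chi_n$.
\end{proof}

\begin{lemma}\label{lem:poly}
If a family with finite $S$ is attainable, every $f_t$ is a polynomial.
\end{lemma}

\begin{proof}
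Lemma~\ref{lem:morse} applies to every $\theta$. Fix $v\in\R^k$. Let $S_0$ be the set of $t$ for which $f_t(zv)$ has finitely many positive zeros, and let $j\geq0$ bound their numbers. For large $z$, we have $\iota(f_t,zv)\geq j+2$ for all $t\notin S_0$, and so $M_{j+1}(zv)=0$. The inequalities (\ref{eq:morse}) for $j$ and $j+1$ then give
\[
 1=\sum_{i\leq j}(-1)^iM_i(zv)=\sum_{t\in S_0}\nu_tf_t(zv).
\]
By analyticity this holds at $z=0$, so $S_0=S$.

The same argument applies to $-v$. Hence $f_t(zv)=P_t(z)e^{Q_t(z)}$ for polynomials with $P_t(0)=1$ and $Q_t(0)=0$. Distinct functions $e^{Q}$ of this kind are linearly independent over the polynomials. So in the identity $\sum_t\nu_tf_t(zv)=1$, the terms sharing a non-zero $Q_t$ must cancel. They are positive at $z=0$, and therefore every $Q_t$ is zero.

Finally, choose $v$ at which no non-zero homogeneous Taylor component of $f_t$ vanishes. Since $f_t(zv)$ is a polynomial, there are only finitely many such components.
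\end{proof}

\subsection{Proof of sufficiency in Theorem~\ref{thm:hier} and Theorem~\ref{thm:one}}

The construction uses separated scales, as in the usual lamination argument of the calculus of variations. A related passage from gradient maps to triangular maps is in \cite{carlier2010}. In the next lemma, a {\em limit} means a limit in finite-dimensional distributions of gradient models with bounded $J_n(0)$.

\begin{lemma}\label{lem:mart}
(i) Let $\xi_1,\dots,\xi_m$ be bounded martingale differences in $\R^k$. If $\Theta$ is bounded and $1+\theta^\top\xi_i\geq0$ on $\Theta$, then $\prod_i(1+\theta^\top\xi_i)$ is a limit, with $J_n(0)\to\sum_i\E\xi_i\xi_i^\top$.

(ii) Let $Y$ be a real martingale, bounded in $L^2$, with $Y_0=0$ and uniformly bounded jumps $y_s$. Let $Y^c$ be its continuous part. On a small interval around $0$, the stochastic exponential
\[
 \mathcal E(\theta)=\exp\bigl(\theta Y_\infty-\tfrac12\theta^2\langle Y^c\rangle_\infty\bigr)\prod_s(1+\theta y_s)e^{-\theta y_s}
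\]
is a limit.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limit}, convergence need only be checked on a countable dense set of parameters. So diagonal arguments are available as long as the information stays bounded.

(i) In law we can write $\xi_i=b_i(y_1,\dots,y_i)$, where $y$ is uniform on $[0,1]^m$ and $\int b_i\,\mathrm dy_i=0$. Replace $b_i$ by $1-\varepsilon$ times a Fej\'er mean of its even periodic extension. We may thus assume that $b_i$ is a vector of cosine polynomials and that $1+\theta^\top b_i\geq\varepsilon$ on $\Theta$. Its mean in $y_i$ is still zero. Hence $b_i=\partial^2B_i/\partial y_i^2$ for a vector $B_i$ of cosine polynomials in $y_1,\dots,y_i$. Take
\[
 (\phi_1,\dots,\phi_k)^\top=\sum_{i=1}^mn^{-2i}B_i(nx_1,n^2x_2,\dots,n^ix_i).
\]
Then $H(\theta)=\mathrm{diag}\bigl(\theta^\top b_i(nx_1,\dots,n^ix_i)\bigr)+O(1/n)$ uniformly. The model is feasible for large $n$. Integer dilations do not change the joint law of the $b_i$, and (i) follows.

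(ii) Let $\xi_i$ be the increments of $Y$ between the successive times at which it has moved by at least $\delta$. They are uniformly bounded martingale differences with sum $Y_\infty$, and $\sum_i\E\xi_i^2=\E Y_\infty^2$. By integration by parts, $\sum_i\xi_i^2-[Y]_\infty$ is a stochastic integral with integrand bounded by $2\delta$. So it tends to $0$ in $L^2$ as $\delta\to0$.

Put $\rho(y)=\log(1+y)-y+y^2/2$. Each $\xi_i$ is within $\delta$ of the jump at the end of its interval, and all other jumps are at most $2\delta$. For small $|\theta|$ this gives
\[
 \sum_i\rho(\theta\xi_i)-\sum_s\rho(\theta y_s)=O(\delta)\Bigl(\sum_i\xi_i^2+[Y]_\infty\Bigr).
\]
Thus $\prod_i(1+\theta\xi_i)\to\mathcal E(\theta)$ in probability. Truncate the product and use (i).
\end{proof}

{\em Decomposable models.} Put $B_i=C_i\cap(C_1\cup\dots\cup C_{i-1})$. The model consists of all products $\prod_iq_i(x_{C_i\setminus B_i}|x_{B_i})$ of positive conditional probability tables. Let $\theta$ be linear coordinates for the deviation of these tables from the uniform ones. The likelihood ratio is $\prod_i(1+\theta^\top\xi_i)$, and the $\xi_i$ are martingale differences under the uniform distribution. So Lemma~\ref{lem:mart}(i) applies on the whole parameter space.

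{\em The four classes.} We use Lemma~\ref{lem:mart}(ii). When martingales are run one after another, their stochastic exponentials multiply.

For (a), take $Y_s=\sigma W_{s\wedge1}+\sum_jc_j(s\wedge V_j-1_{\{V_j\leq s\}})$. Then $Y_\infty=T$ and $\mathcal E(\theta)=e^{\theta T}/Z(\theta)$.

For (b), first run this martingale with $\sigma=0$ and $c_j=-d_j$. It contributes $e^{-\theta X}/\E e^{-\theta X}$. Then run $W$ until the passage time $T$, which has finite mean. Since $W_T=X-\mu T$, the product is $e^{-(\mu\theta+\theta^2/2)T}/\E e^{-\theta X}$.

For (c), use independent Bernoulli trials whose success probability is affine in $\theta$.

For (d), let $\Phi$ be as in (\ref{eq:pgf}). Run a compensated unit-rate Poisson process for time $c$. Then, for each $j$, run a sequence of trials. A trial adds $1$ with probability $q_j$. Otherwise it adds $-q_j/(1-q_j)$ and ends that sequence. The number $L$ of upward jumps has generating function $\Phi$, and the stochastic exponential is $u^L/\Phi(u)$ with $u=1+\theta$. Use one such martingale for the ancestors and one for the offspring of each individual. The result is bounded in $L^2$ because $\E T<\infty$. The counts add up to $T$, so
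\[
 \mathcal E(\theta)=\{u/\Phi(u)\}^T/\Phi_0(u).
\]
Here $a(\theta)=\log\{u/\Phi(u)\}$ and $a'(0)=1-\Phi'(1)>0$.

\subsection{Proof of necessity in Theorem~\ref{thm:hier}}

Suppose that a non-decomposable model is attainable. We choose an integer-valued minimal statistic and identify $S$ with the set of cells. By Lemma~\ref{lem:poly}, each $f_t$ is a polynomial. A {\em factor} will mean an irreducible real factor $g$ of some $f_t$, normalized by $g(0)=1$. Write $f_t=\prod_gg^{m_g(t)}$.

If integers $b_t$ satisfy $\sum b_t=0$ and $\sum b_tt=0$, then $\prod_tf_t^{b_t}=1$. By unique factorization, $\sum b_tm_g(t)=0$. So {\em each $m_g$ is a non-negative affine function on $S$}.

Let $\Theta_t$ be the set of $\theta$ such that $f_t>0$ on the segment $[0,\theta]$. The polynomial $f_t$ has only real zeros on lines through $0$. By the theorem of \cite{garding1959} (see also \cite{helton2007}), the open set $\Theta_t$ is convex, and $f_t$ has only real zeros on every line that meets it. Put $\Theta^*=\bigcap_t\Theta_t$.

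Suppose $\Theta^*$ contains a half-line with direction $v$. Then it contains the parallel half-line from each of its points. There $0<\nu_tf_t\leq1$, so all the polynomials $f_t$ are invariant in direction $v$. After factoring out these directions, we may assume that $\Theta^*$ is bounded.

\begin{lemma}\label{lem:cover}
We have $k=d$, and every member of the family equals $(\nu_tf_t(\theta))_{t\in S}$ for some $\theta\in\Theta^*$. Moreover, for every $\theta\in\Theta^*$ and $v\in\R^d$, there is $t\in S$ such that $\partial_vg(\theta)\geq0$ for all factors $g$ of $f_t$.
\end{lemma}

\begin{proof}
The identities $\sum\nu_tf_t=1$ and $\prod f_t^{b_t}=1$ show that $(\nu_tf_t(\theta))$ is a member $P_{a(\theta)}$ for every $\theta\in\Theta^*$. This extends $a$ analytically. The Fisher information in a direction $v\neq0$ is $-\sum_t\nu_tf_t\,\partial_v^2\log f_t$. It is positive, because all $f_t$ have only real zeros on the line and at least one is not constant there. So the derivative of $a$ is injective. Since the image has an interior point, $k=d$ and $a$ is an open map. It is also proper, because some $f_t$ vanishes at each boundary point of $\Theta^*$. Hence $a(\Theta^*)=\R^d$.

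For the last claim, the inequality $M_0\geq1$ shows that the sets $\Theta_t$ cover $\R^d$. One of them contains $\theta+zv$ for arbitrarily large $z$, and by convexity for all $z\geq0$. For a factor $g$ of this $f_t$, the polynomial $g(\theta+zv)$ is positive at $0$ and has only negative zeros. Its derivative at $0$ is therefore non-negative.
\end{proof}

We shall find $\theta$ and $v$ that violate the last claim. A {\em face} of $S$ is the zero set in $S$ of an affine function that is non-negative on $S$. A face of a face is a face.

\begin{lemma}\label{lem:face}
There is a face $F=\{r_1,\dots,r_N,c_1,\dots,c_N\}$ with $N\geq4$ whose only affine relation is $\sum_ir_i=\sum_jc_j$.
\end{lemma}

\begin{proof}
Fixing a variable, restricting it to two levels, and requiring two adjacent variables to agree all define faces. Suppose that some clique of the graph is not in $\cC$. A minimal such clique has $n\geq3$ variables. Restrict them to two levels and fix the others. On this face, the affine functions are the functions on $\{0,1\}^n$ orthogonal to the parity function. Let the $r_i$ and $c_j$ be the even and odd cells, so that $N=2^{n-1}$.

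Otherwise the graph has a chordless cycle $x_1,\dots,x_n$ with $n\geq4$. Restrict its variables to two levels, fix the others, and require $x_3=\dots=x_n$. This gives the preceding situation with three variables.
\end{proof}

For each factor $g$ we have $\sum_im_g(r_i)=\sum_jm_g(c_j)$. So there is a non-negative integer matrix $(n_g(i,j))$ with row sums $m_g(r_i)$ and column sums $m_g(c_j)$. Put $h_{ij}=\prod_gg^{n_g(i,j)}$. Then
\begin{equation}\label{eq:rowcol}
 f_{r_i}=\prod_jh_{ij},\qquad f_{c_j}=\prod_ih_{ij}.
\end{equation}

The face $F$ has dimension $2N-2$. Put $l=d-(2N-2)$, and choose faces $S=F_0\supset F_1\supset\dots\supset F_l=F$ whose dimensions drop by one at each step. Let $h_\alpha$ be the product of the factors $g$ for which $m_g$ vanishes on $F_\alpha$ but not identically on $F_{\alpha-1}$. Such an affine function is positive on all of $F_{\alpha-1}\setminus F_\alpha$. Hence
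\begin{equation}\label{eq:outer}
 h_\alpha\ \text{divides}\ f_t\quad\text{for every}\ t\in F_{\alpha-1}\setminus F_\alpha .
\end{equation}

\begin{lemma}\label{lem:rank}
There is $\theta\in\Theta^*$ at which $Dh_1,\dots,Dh_l$ are linearly independent and the classes $w_{ij}$ of $Dh_{ij}$ modulo their span satisfy
\begin{equation}\label{eq:rank}
 \mathrm{rank}\{w_{ij}:i\in A,\ j\in B\}\geq|A|+|B|-1
\end{equation}
for all non-empty $A,B\subset\{1,\dots,N\}$ with $|A|+|B|<2N$.
\end{lemma}

\begin{proof}
Fix $A$ and $B$, and put $q=l+|A|+|B|-1$. We continue the chain of faces. First remove from $F$ one $r_i$ with $i\in A$ and one $c_j$ with $j\in B$. This leaves a facet, which is a simplex. Then remove the other $r_i$ $(i\in A)$ and $c_j$ $(j\in B)$ one at a time. The last face $F_q$ is non-empty. For $\alpha>l$, put $h_\alpha=\prod_{j\in B}h_{ij}$ if step $\alpha$ removes $r_i$, and $h_\alpha=\prod_{i\in A}h_{ij}$ if it removes only $c_j$.

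Let $\lambda_\alpha$ be an affine function that vanishes on $F_\alpha$ and is positive on $F_{\alpha-1}\setminus F_\alpha$. By Lemma~\ref{lem:cover}, for every $L>0$ there is a point of $\Theta^*$ at which $f_t$ is proportional to $\exp\{-\sum_{\alpha=1}^qL^{q+1-\alpha}\lambda_\alpha(t)\}$. At these points, as $L\to\infty$,
\[
 -\log f_t\asymp L^{q+1-\alpha}\quad(t\in F_{\alpha-1}\setminus F_\alpha),
 \qquad \log f_t=O(1)\quad(t\in F_q).
\]
All factors are positive and bounded above on $\Theta^*$. Consequently,
\begin{equation}\label{eq:small}
 \log g=O(L^{q-\alpha})\quad\text{if $g$ divides $f_t$ for some $t\in F_\alpha$}.
\end{equation}

We claim that $-\log h_\alpha\asymp L^{q+1-\alpha}$ for all $\alpha\leq q$. For $\alpha\leq l$, take $t\in F_{\alpha-1}\setminus F_\alpha$. Each factor of $f_t$ either divides $h_\alpha$ or satisfies (\ref{eq:small}), so the claim follows from (\ref{eq:outer}). Suppose that step $\alpha>l$ removes $r_i$. Then $f_{r_i}/h_\alpha=\prod_{j\notin B}h_{ij}$. Each of these $h_{ij}$ divides $f_{c_j}$ with $c_j\in F_q$, so its logarithm is bounded. The claim follows again, and a step that removes $c_j$ is treated in the same way.

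By the claim, in any non-zero polynomial in $h_1,\dots,h_q$ the monomial with the lexicographically smallest exponent dominates as $L\to\infty$. So $h_1,\dots,h_q$ are algebraically independent. By the Jacobian criterion, their gradients are linearly independent outside a proper algebraic set. For $\alpha>l$, the gradient $Dh_\alpha$ is a combination of the $Dh_{ij}$ with $i\in A$ and $j\in B$. Thus (\ref{eq:rank}) holds outside that set. There are finitely many pairs $(A,B)$, so one point $\theta$ serves for all.
\end{proof}

Fix this $\theta$. The $w_{ij}$ lie in a space of dimension $2N-2$, and by (\ref{eq:rank}) they span it. Mark $2N-2$ positions $(i,j)$ whose vectors form a basis. The two rows with the fewest marks contain at most two marks in total. Otherwise every other row would contain at least two, giving at least $3+2(N-2)=2N-1$ marks.

Since $N\geq4$, there is therefore an unmarked $2\times2$ block, say $\{1,2\}\times\{1,2\}$. Its rank is at least $3$. So at least one of its two diagonals is linearly independent. Relabel so that $w_{11}$ and $w_{22}$ are independent.

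We use the theorem of \cite{rado1942}: finitely many finite sets of vectors have linearly independent representatives if, for every $s$, the union of any $s$ of them has rank at least $s$. We apply it, modulo $w_{11}$ and $w_{22}$, to the rows $3,\dots,N$ and the columns $3,\dots,N$ of $(w_{ij})$.

Take $\rho$ of these rows and $\sigma$ of these columns. By symmetry assume $\rho\geq\sigma$ and $\rho\geq1$. If $\sigma\leq N-3$, then (\ref{eq:rank}) shows that the rows alone have rank at least $\rho+N-1\geq\rho+\sigma+2$. If $\rho=\sigma=N-2$, the union contains the marked basis and has rank $2N-2=\rho+\sigma+2$. In both cases the rank modulo $w_{11},w_{22}$ is at least $\rho+\sigma$.

We obtain $2N-2$ positions, including $(1,1)$ and $(2,2)$, that meet every row and every column and carry independent vectors $w_{ij}$. The gradients of these $h_{ij}$ and of $h_1,\dots,h_l$ are linearly independent at $\theta$. So there is a direction $v$ in which all of these polynomials have negative derivative.

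By (\ref{eq:rowcol}) and (\ref{eq:outer}), every $f_t$ is divisible by one of them. Hence every $f_t$ has a factor $g$ with $\partial_vg(\theta)<0$. This contradicts Lemma~\ref{lem:cover}, and Theorem~\ref{thm:hier} is proved.

\subsection{Proof of Theorem~\ref{thm:cont} and necessity in Theorem~\ref{thm:one}}

Consider an attainable family and fix $v\in\R^k$. The logarithmic derivative of $z\mapsto f_t(zv)$ is affine in $t$ near $z=0$, and hence as a meromorphic function. Taking residues, we see that
\begin{equation}\label{eq:mult}
 \text{the order of vanishing of $f_t(zv)$ at any point is affine in $t\in S$.}
\end{equation}
If none of these orders depends on $t$, then (\ref{eq:LP}) shows that $a(zv)^\top(t-t')$ is a polynomial of degree at most two in $z$ for all $t,t'\in S$. The same then holds for $a(zv)$.

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Suppose the family is attainable. An integer-valued affine function on the connected set $S$ is constant. So the last remark applies to every $v$, and $a$ is a polynomial map. Its image has an interior point. By Chevalley's theorem, $a(\C^k)$ contains $\{Q\neq0\}$ for some non-zero polynomial $Q$.

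Since $S$ is compact, $Z$ is entire of exponential type. The identity $f_t(\theta)Z(a(\theta))=e^{a(\theta)^\top t}$ holds on $\C^k$, so $Z$ has no zeros in $\{Q\neq0\}$. Choose a real $\eta$ with $Q(\eta)\neq0$, and let $e_1$ be the first unit vector. Then $z\mapsto Z(\eta+ze_1)$ has finitely many zeros. By Hadamard's theorem it equals $P(z)e^{bz}$, with $P$ a polynomial and $b$ real. It is bounded on the imaginary axis, so $P$ is constant. Then $\nu$ is concentrated on the hyperplane $t_1=b$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:halfline}
Let $F\in\LP$ be positive on $[0,\infty)$, with $\liminf_{z\to\infty}z^{-1}\log F(z)\geq0$. Then $F(z)=e^{cz}\prod_j(1+d_jz)$, where $c,d_j\geq0$ and $\sum_jd_j<\infty$. In particular, $F$ is constant or tends to infinity.
\end{lemma}

\begin{proof}
In (\ref{eq:LP}) we have $d_j:=-c_j\geq0$. As $z\to\infty$, the quantity $z^{-1}\log(1+d_jz)-d_j$ decreases to $-d_j$. The hypothesis therefore forces $\sigma=0$ and $c:=b-\sum_jd_j\geq0$.
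\end{proof}

Now let $d=1$. Restricting to a line on which $a$ is not constant, we may assume $k=1$. We have $a'(0)^2\,\mathrm{Var}\,T=-\E(\log f_T)''(0)$. If $a'(0)=0$, the first two derivatives of $\log f_T$ vanish at $0$, and (\ref{eq:LP}) gives $f_T=1$. So $a'(0)\neq0$. Below we freely change the sign of the parameter and make affine changes of $T$.

\medskip
{\em Case 1: all $f_t$ have the same zeros, with multiplicity.} Then $a$ has degree one or two. If it has degree one, we may take $a(z)=z$. Then $1/Z(z)=e^{-tz}f_t(z)$ has the form (\ref{eq:LP}). Uniqueness of Laplace transforms gives (a).

Otherwise we may take $a(z)=-\mu z-z^2/2$ with $\mu>0$. The number $\sigma^2$ in the representation (\ref{eq:LP}) of $f_t$ equals $t$ plus a constant. Translate $T$ so that it equals $t$. Then $T\geq0$, and $F(z)=f_t(z)e^{-ta(z)}$ belongs to $\LP$. The identity $F(z)Z(a(z))=1$ continues analytically to all $z\geq0$, where it gives $F\geq1$. By Lemma~\ref{lem:halfline},
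\[
 \E e^{-(\mu z+z^2/2)T}=1/F(z)=\E e^{-zX},\qquad z\geq0,
\]
with $X$ as in (b). This is the Laplace transform of the passage time in (b).

\medskip
In the remaining cases some order of vanishing depends on $t$. By (\ref{eq:mult}) we may assume that $S$ is a set of non-negative integers that contains $0$ and has greatest common divisor $1$. Then $R=e^{a}$ is a product of integer powers of the ratios $f_t/f_0$. So it extends to a non-constant meromorphic function, and $f_t=f_0R^t$. With $G(y)=\sum_t\nu_ty^t$, we have near $0$
\begin{equation}\label{eq:G}
 f_0(z)\,G(R(z))=1 .
\end{equation}

{\em Case 2: $S$ is finite.} Let $n=\max S$. By Lemma~\ref{lem:poly}, $R=P/Q$ for coprime polynomials $P$ and $Q$, and $Q^n$ divides $f_0$. If $y_1,\dots,y_n$ are the roots of $G$, then (\ref{eq:G}) reads
\[
 \nu_n\,(f_0/Q^n)\prod_i(P-y_iQ)=1 .
\]
So every $P-y_iQ$ is constant. Two distinct roots would make $P$ and $Q$ constant. Hence $G$ has a single root, and $\nu$ is binomial.

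\medskip
{\em Case 3: $S$ is infinite.} Since $f_0R^t\in\LP$ for arbitrarily large $t$, the function $R$ has no poles. Dividing the representation (\ref{eq:LP}) of $f_t$ by that of $f_0$ gives a representation of the same kind for $R$. Its coefficient of $-z^2/2$ is $(\sigma_t^2-\sigma_0^2)/t$ for every $t\in S\setminus\{0\}$, and so is non-negative. Thus $R\in\LP$.

Choose the sign of the parameter so that $R'(0)<0$. Then $f_t'(0)=f_0'(0)+tR'(0)$ is bounded above, and Lemma~\ref{lem:morse} applies at every $z>0$.

Suppose that $R$ has no positive zero. It is log-concave, so it decreases to $0$ on $[0,\infty)$, and (\ref{eq:G}) holds there. Then $1\leq f_0\leq1/\nu_0$ on $[0,\infty)$, and $f_0$ is constant by Lemma~\ref{lem:halfline}. This contradicts (\ref{eq:G}). So $R$ has a first positive zero $r$.

For $z>r$ we have $\iota(f_t,z)=\iota(f_0,z)+t\,\iota(R,z)$ and $\iota(R,z)\geq1$. Only $t=0$ can contribute to $M_0(z)$. The inequality $M_0\geq1$ shows that $f_0$ has no positive zero and that $f_0(z)\geq1/\nu_0$. By Lemma~\ref{lem:halfline}, $f_0$ has the product form given there and tends to infinity. The inequality $M_1\geq M_0-1$ now reads
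\[
 \nu_1|R(z)|\,1_{\{\iota(R,z)=1\}}\geq\nu_0-1/f_0(z),\qquad z>r .
\]
The right side tends to $\nu_0>0$. So $r$ is the only positive zero of $R$, it is simple, and $|R|$ stays away from $0$ at infinity. Hence Lemma~\ref{lem:halfline} also applies to $h(z)=R(z)/(1-z/r)$.

Put $u=1-z/r$. For $\delta\geq0$ we have $1+\delta z=(1-qu)/(1-q)$ with $q=\delta r/(1+\delta r)$. Therefore $\Phi_0(u)=1/f_0(z)$ and $\Phi(u)=1/h(z)$ have the form (\ref{eq:pgf}). The condition $R'(0)<0$ says that $\Phi'(1)<1$. Equation (\ref{eq:G}) becomes $G(u/\Phi(u))=\Phi_0(u)$. That is, $G(y)=\Phi_0(u(y))$, where $u(y)$ is the solution of $u=y\Phi(u)$ with $u(1)=1$. This is the generating function of the total size in (d), and Theorem~\ref{thm:one} is proved.

\medskip
It remains to justify the last line of Table~\ref{tab:examples}. An attainable gamma family falls under Case 1. Then $(1-a(z))^\alpha$ is entire for a polynomial $a$ of degree one or two, which forces $2\alpha$ to be an integer. Conversely, (b) with $X=(V_1+\dots+V_n)/\mu$ gives the shape $n/2$.

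\subsection{Proof of Corollary~\ref{cor:curv}}

Assume $\E T=0$. Suppose that $\sup_\theta\gamma_n^2(\theta)\to0$ along a subsequence. Pass to a further subsequence with a limit $f$ as in Lemma~\ref{lem:limit}. Put $\ell_n=\log p_n$ and $\ell=\log f$. Then $D\ell(0)$ has the law of $T$.

We first show that $\E f(\theta)=1$ for $\theta\in\Theta$. By feasibility, the eigenvalues $\lambda$ of $H(\theta)$ lie in a compact subset of $(-1,\infty)$ that is independent of $n$. On this set,
\[
 \log(1+\lambda)\leq\frac{\lambda}{1+\lambda}+C\Bigl(\frac{\lambda}{1+\lambda}\Bigr)^2 .
\]
Summing gives $\ell_n(\theta)\leq\theta^\top D\ell_n(\theta)-C\,\theta^\top D^2\ell_n(\theta)\theta$. Hence $\int p_n\log p_n\,\mathrm dx\leq C\,\theta^\top J_n(\theta)\theta$ is bounded. So the variables $p_n(x|\theta)$ are uniformly integrable, and $\E f(\theta)=1$.

Since $J_n(\theta)$ is bounded and $\gamma_n^2(\theta)\to0$, there are non-random affine maps $A_{n,\theta}$ such that $D^2\ell_n(\theta)-A_{n,\theta}(D\ell_n(\theta))\to0$ in probability under $p_n(\cdot|\theta)$. The same holds under the uniform law, because $f(\theta)>0$ almost surely.

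Choose $d+1$ functions in the support of the law of $f$ whose gradients at $0$ are affinely independent. Their logarithmic gradients remain affinely independent on a small ball around $0$. For $\theta$ in this ball, $D\ell(\theta)$ is not concentrated on a hyperplane, so the maps $A_{n,\theta}$ are bounded in $n$. In the limit we obtain an affine map $A_\theta$ with
\[
 D^2\ell(\theta)=A_\theta(D\ell(\theta))
\]
on the whole support of the law of $f$. The chosen $d+1$ functions determine $A_\theta$, so it is continuous in $\theta$.

Along each ray from $0$, this is a linear differential equation for $D\ell$ with non-random coefficients. Its solution is affine in the initial value. Therefore $\ell(\theta)=a(\theta)^\top D\ell(0)+b(\theta)$ near $0$, where $a$ and $b$ are non-random and analytic, $a(0)=0$ and $Da(0)=I$. The identity $\E f(\theta)=1$ gives $b(\theta)=-\log Z(a(\theta))$. So the family generated by the law of $T$ is attainable, a contradiction.

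\end{document}
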